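# WHAT ENDPOINT VARIABILITY MEASURES: THE VALUE OF SIMULATIONS TO OPTIMAL POSTERIOR ESTIMATORS UNDER LOG-CONCAVE TASK DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Endpoint variability is the disagreement between flow matching posterior estimators that are trained on independent simulations and run from the same noise. It has been proposed as a way to tell a shortage of simulations from a poor configuration, but the supporting theory does not connect it to accuracy. We establish this connection on average over a task distribution, that is, a prior on simulators. Let $r_N$ and $V_N$ be the mean squared error and the endpoint variance of the Bayes-optimal pipeline with $N$ simulations. If the simulator's log-density has a log-concave distribution, then
$$\tfrac12V_{2N}\le r_N-r_{2N}\le 2V_{2N}$$
for every $N$, every dimension and every square-integrable endpoint map. Variability therefore equals, within a factor of two, the gain from the last doubling of the budget. With a larger explicit constant, the law also holds for log-concave distributions of densities bounded above and below, and of bounded forward maps with regular additive noise. In these settings, the scaling exponent of an asymptotically optimal, polynomially convergent pipeline determines its variance share up to a constant. Moreover, pseudo-datasets from one posterior draw of the simulator, given $n$ real simulations, forecast the variability of any pipeline with finite fourth moments up to size $o(nD)$, where $D$ is the effective dimension of its fluctuations. This horizon is optimal in order.

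## 1 INTRODUCTION

Flow matching posterior estimation (FMPE) turns simulated parameter–observation pairs into a map from noise to posterior samples (Dax et al., 2023). When the result is inaccurate, the user must either run more simulations or change the pipeline. Anonymous (2026) proposed to guide this choice by retraining on independent datasets and testing whether the spread of the resulting endpoints decays as $N^{-1/2}$.

This proposal raises a basic question: *what does the variability of an estimator say about its error, and about the value of its simulations?* The central limit theorem of Anonymous (2026) concerns an infinitely wide two-layer network with a fixed ridge penalty. It is centred at a regularized endpoint, so it leaves the distance to the true posterior open. Variability alone cannot control that distance, because a pipeline that ignores its data has none. The meaningful reference is therefore the behaviour of an *optimal* pipeline. A second question, which that paper leaves for future work, is when variability can be measured on pseudo-datasets in place of new simulations.

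We address both questions on average over a distribution of simulators. Our arguments use no linearization of the flow and no model of training.

We make three contributions. First, for every task distribution we show that the variability of the optimal pipeline is comparable to its gain from more data, uniformly over targets, exactly when the additional data can reduce no target's error by more than a bounded factor (Theorem 1). Second, we verify this condition for two infinite-dimensional log-concave classes (Theorem 2). The second class allows the parameter prior to be known, as it is in simulation-based inference. There the conditional law of the simulator need not be log-concave, and we proceed by a finite-sample comparison with a Gaussian channel. Third, for the same classes we prove a guarantee for a modified pseudo-dataset strategy applied to black-box pipelines, with a matching lower bound (Theorem 3).

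Worked examples examine the constants and show that log-concavity cannot simply be dropped. They also give a class of smooth simulators on which every rate-optimal pipeline violates the $N^{-1/2}$ law.

## 2 PRELIMINARIES

This section defines pipelines and their errors, describes the task distributions we study, and reviews related work.

### 2.1 Pipelines and endpoints

A *simulator* is a joint law $P$ of $W=(\Theta,X)\in\mathbb R^d\times\mathbb R^m$. A training set $\mathcal D_N=(W_1,\dots,W_N)$ consists of independent draws from it. A velocity field sends a base state $z\sim q_0$ and an observation $x$ to an endpoint in $\mathbb R^d$. We fix a probe distribution $\nu$ on pairs $(z,x)$, possibly a point mass, and regard endpoint maps as elements of $\mathcal E=L^2(\nu;\mathbb R^d)$.

The *target* $R(P)\in\mathcal E$ is the endpoint map of the exact, unregularized population flow. We use only that it is measurable and square-integrable.

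A *pipeline of size $N$* is any square-integrable $\mathcal E$-valued function $T$ of $\mathcal D_N$ and an independent random seed. This includes the architecture, optimizer, tuning rule and ODE solver. Its mean and variability at $P$ are
$$\bar T(P)=\mathbb E_PT,\qquad v_T(P)=\mathbb E_P\|T-\bar T(P)\|^2 .$$
The sample variance of independent refits is an unbiased estimate of $v_T(P)$.

### 2.2 Task distributions and the optimal pipeline

Let $P$ be drawn from a task distribution $\Pi$, and let $\mathbb E$ include this draw. Define
$$V(T)=\mathbb E\,v_T(P),\qquad \mathrm{Sys}(T)=\mathbb E\|\bar T(P)-R(P)\|^2,$$
$$\mathrm{Err}(T)=\mathbb E\|T-R(P)\|^2=V(T)+\mathrm{Sys}(T).$$
If $\nu=q_0\otimes Q$, then $\mathrm{Err}(T)$ bounds the expected squared $W_2$ error of the fitted posterior, averaged over $x\sim Q$. The two are equal when $d=1$ and the endpoint maps are nondecreasing in $z$.

The *optimal pipeline* is $\hat R_N=\mathbb E[R(P)\mid\mathcal D_N]$. We write
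$$r_N=\mathrm{Err}(\hat R_N),\qquad V_N=V(\hat R_N),$$
and $r_N(F)$, $V_N(F)$ when $R$ is replaced by another target $F$. The suboptimality of a pipeline of size $N$ is
$$\mathrm{Exc}(T)=\mathrm{Err}(T)-r_N=\mathbb E\|T-\hat R_N\|^2 .$$

### 2.3 Log-concave task distributions

We treat two classes, stated formally in Appendix B. Each comes with a constant $c$.

**Log-concave log-densities (Assumption B.2).** Here $P\propto e^hP_0$, where $h$ is a random series with jointly log-concave coefficients. Examples are continuous Gaussian processes on compact sets and uniformly convergent series with Laplace or uniform coefficients. In this class $c=1$.

**Log-concave mean parameters (Assumption B.3).** This class allows a fixed parameter prior $\pi$. It contains the following two families.

- The joint density has any log-concave distribution supported on densities with values in $[p_-,p_+]\subset(0,\infty)$. Then $c=1+2p_+/p_-$.
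- The observation is $X=g_0(\Theta)+g(\Theta)+\varepsilon$, where $g$ has any log-concave distribution with $\sup\|g\|\le s$. The centred noise has covariance at most $\sigma^2I$ and Fisher information at most $JI$, and need not be log-concave. Then $c=1+2(s^2+\sigma^2)J$.

### 2.4 Related work

**Endpoint variability.** Kadkhodaie et al. (2024) observed that diffusion models trained on disjoint data produce similar outputs from the same noise. Wang et al. (2026) compute the fluctuations for linear denoisers. Mena et al. (2025) prove rates and limit theorems for particular rectified-flow estimators. These works and Anonymous (2026) study given estimators, whereas we ask how variability and error are related at the optimum.

**Bias and variance.** For optimally tuned linear estimators, the share of variance in the worst-case error is known to equal the rate exponent (Donoho, 1994; Armstrong & Kolesár, 2020). Corollary 2 is a counterpart for nonlinear estimators of nonlinear targets. Low (1995) and Derumigny & Schmidt-Hieber (2023) prove bias–variance lower bounds in specific models. Kur et al. (2023) bound the variance of least squares over convex classes by the minimax rate. We know of no earlier two-sided, finite-sample comparison between variance and increments of the learning curve for general targets.

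**Localization and channel comparison.** The derivative of Bayes error in a Gaussian channel is classical (Guo et al., 2011). Controlling it through log-concavity is central to stochastic localization (Eldan, 2013; Chen & Eldan, 2022), which Gu et al. (2026) extend to exponential families. Chewi & Pooladian (2023) pair the Brascamp–Lieb and Cramér–Rao inequalities. Appendix C.3 is an application of these known ideas. Proposition 1 is in the spirit of the $\chi^2$ criterion for less noisy channels (Makur & Polyanskiy, 2018). Unlike asymptotic equivalence (Nussbaum, 1996), it loses constants but needs no smoothness.

**Pseudo-data.** Lin & Han (2026) establish generative bootstrap consistency for empirical processes at the original sample size. Kim & Barber (2023) show that assumption-free black-box stability tests need much more data than the training size under study. We use posterior predictive replicates (Rubin, 1984) and determine how far beyond the original size they remain informative.

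## 3 READING ENDPOINT VARIABILITY

This section explains how the results of Section 4 bear on the diagnostic. The task distribution belongs to one of the classes of Section 2.3. Our main result gives, for every $N$,
$$\tfrac12V_{2N}\le r_N-r_{2N}\le 2c\,V_{2N}.\tag{1}$$
Summing over successive doublings recovers the whole error, including its systematic part:
$$\tfrac12\sum_{k\ge1}V_{2^kN}\le r_N\le 2c\sum_{k\ge1}V_{2^kN}.\tag{2}$$
The constants depend on $\Pi$ only through $c$.

**Interpretation.** A pipeline can violate (1) by remaining variable while failing to improve, or by improving much more than its variability accounts for. Either pattern gives a quantitative lower bound on its suboptimality (Corollary 1). Agreement with (1) does not prove optimality.

**The scaling exponent.** Anonymous (2026) fits $V\propto N^{-2\alpha}$ and tests $\alpha=1/2$. For an asymptotically optimal pipeline with polynomially decaying error, Corollary 2 shows that the limiting fraction of error due to variability lies between $2\alpha/(ec)$ and $2\alpha$. When $c=1$ and $\alpha=1/2$, that fraction tends to one.

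An exponent below $1/2$ is compatible with optimality. In fact, whenever $Nr_N$ is unbounded, a variance of order $1/N$ forces a systematic error that never vanishes (Corollary 3).

**Pseudo-dataset strategy.** The original strategy generates pseudo-data from one fitted model. We replace that fit by a draw from the conditional law of the simulator, which requires knowing $\Pi$. Section 5.3 shows why a point estimate is not enough.

> **Algorithm 1: Posterior pseudo-datasets**
>
> **Require:** real simulations $\mathcal D_n$; pipelines $T_1,\dots,T_K$ of sizes $M_1,\dots,M_K$.
>
> 1. Draw one simulator $\tilde P$ from the conditional law of $P$ given $\mathcal D_n$.
> 2. Refit each $T_k$ on independent datasets from $\tilde P$ to evaluate $v_{T_k}(\tilde P)$.
> 3. Return $\alpha(\tilde P)=-\frac12\sum_kw_k\log v_{T_k}(\tilde P)$, where $w_k$ are the least-squares slope weights for the regressors $\log M_k$.

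Let $D_k$ be the effective dimension of the fluctuations of $T_k$, defined in (5). Apart from the Monte Carlo error of step 2, Theorem 3 and Minkowski's inequality give
$$\big\|\alpha(\tilde P)-\alpha(P)\big\|_{L^2}\le\sum_k|w_k|\sqrt{\frac{cM_k}{nD_k}} .$$
For the sizes $n,2n,\dots,16n$ used by Anonymous (2026), the bound is at most $2.06\sqrt{c/\min_kD_k}$. A single scalar Gaussian endpoint has $D_k=1$. The guarantee therefore favours pooling over many probes that fluctuate differently.

## 4 THEORY

Section 4.1 reduces the variability law to a property of the task distribution. Section 4.2 verifies that property, and Section 4.3 treats pseudo-datasets. The basic sampling condition, Assumption B.1, is in force throughout. Complete proofs are in Appendix C.

### 4.1 Variability and the learning curve

For $1\le n<N$, let $\Lambda(n,N)\in[1,\infty]$ be the least constant such that
$$r_n(F)\le\Lambda(n,N)\,r_N(F)\qquad\text{for all real }F\in L^2(\Pi).$$
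It is large when some feature of the simulator is learned abruptly between the two sizes.

**Theorem 1.** *For every task distribution, every target and all $1\le n<N$,*
$$r_n-r_N\ge\Big(1-\frac nN\Big)V_N .$$
*If $\Lambda(n,N)<\infty$, then also*
$$r_n-r_N\le\Lambda(n,N)\,V_N .$$
*Conversely, if $r_n(F)-r_N(F)\le CV_N(F)$ for all real $F\in L^2(\Pi)$ and some $C\ge0$, then $\Lambda(n,N)\le C+1$.*

The definition of $\Lambda$ only bounds the gain by a multiple of the total error. The theorem replaces total error by variability, which can be arbitrarily smaller. The proof splits the target into the mean of its optimal estimate and the remaining bias, and charges each part to a different piece of $V_N$.

### 4.2 From log-concavity to the variability law

Under Assumption B.3 the simulator is indexed by $\beta\in\ell^2$. One simulation gives an unbiased reading of each unit linear functional of $\beta$, with second moment at most $b$. A finite random design leaves many directions unobserved, so the likelihood has no uniform curvature. The next result replaces it by a Gaussian likelihood.

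**Proposition 1.** *Let $P=P_\beta$ for a family satisfying Assumption B.3(i), where $\beta$ has any distribution. Put $Y_t=t(\beta_1,\dots,\beta_k)+B_t$, with $B$ an independent Brownian motion in $\mathbb R^k$. For every bounded real function $F$ of $\beta$ and all $n,k\ge1$,*
$$r_n(F)\le2\,\mathbb E\operatorname{Var}(F\mid Y_{n/b}).$$

The proof makes the number of simulations Poisson, and then trades simulations for Gaussian observation time continuously.

Call $F$ *regular* if $F(P)=\Psi(\mathbb E_PS)$. Here $S$ is a bounded Euclidean-valued statistic of $M$ simulations and a seed, and $\Psi$ is $C^1$ near the closed convex hull of its range. Set
$$\Gamma_F(P)=M\operatorname{Var}_P\big\langle\nabla\Psi(\mathbb E_PS),S\big\rangle .$$

**Proposition 2.** *Let $c_0=1$ under Assumption B.2 and $c_0=c-1$ under Assumption B.3. For every regular $F$ and every $n\ge1$,*
$$r_n(F)\le\frac{c_0}{n}\,\mathbb E\,\Gamma_F(P).$$
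*Moreover, $r_n(\bar T)\le c_0(N/n)V(T)$ for every pipeline $T$ of size $N$.*

These tools lead to the main result.

**Theorem 2.** *Under Assumption B.2 or B.3, $\Lambda(n,N)\le cN/n$. Hence, for every target and all $1\le n<N$,*
$$\Big(1-\frac nN\Big)V_N\le r_n-r_N\le c\,\frac Nn\,V_N.\tag{3}$$
*In particular, (1) and (2) hold.*

The following corollaries concern pipelines that need not be exactly optimal.

**Corollary 1.** *Under Assumption B.2 or B.3, any pipelines $T$ and $T'$ of sizes $N$ and $2N$ satisfy*
$$\tfrac14V(T')-\tfrac32\mathrm{Exc}(T')\ \le\ \mathrm{Err}(T)-\mathrm{Err}(T')\ \le\ 4cV(T')+4c\,\mathrm{Exc}(T')+\mathrm{Exc}(T).$$

**Corollary 2.** *Under Assumption B.2 or B.3, let $T_N$ be pipelines of size $N$ with $\mathrm{Err}(T_N)/r_N\to1$ and $\mathrm{Err}(T_N)=O(N^{-\eta})$ for some $\eta>0$. Suppose that $V(T_N)=N^{-2\alpha}L(N)$, with $\alpha>0$ and $L$ slowly varying. Then $\alpha\le1/2$. With $\gamma=2\alpha$ and $0^0=1$,*
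$$\frac{\gamma}{ec}\le\frac{\gamma(1-\gamma)^{1/\gamma-1}}{c}\le\liminf_N\frac{V(T_N)}{\mathrm{Err}(T_N)}\le\limsup_N\frac{V(T_N)}{\mathrm{Err}(T_N)}\le\gamma.\tag{4}$$

**Corollary 3.** *Under Assumption B.2 or B.3, let $T_N$ be any pipelines of size $N$.*

*(a) If $\sup_nnr_n=\infty$ and $V(T_N)=O(1/N)$, then $\inf_N\mathrm{Sys}(T_N)>0$.*

*(b) If $r_N\asymp N^{-\gamma}$ with $\gamma>0$ and $\mathrm{Err}(T_N)=O(r_N)$, then $V(T_N)\asymp N^{-\gamma}$ as $N\to\infty$.*

### 4.3 Pseudo-datasets

For a pipeline with $v_T(P)>0$ almost surely, define its effective dimension $D$ by
$$\frac1D=\mathbb E\,\frac{\operatorname{Var}_P\|T-\bar T(P)\|^2}{2\,v_T(P)^2}.\tag{5}$$
For Gaussian fluctuations with fixed covariance $\Sigma$, this gives $D=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. The theorem does not assume Gaussianity.

**Theorem 3.** *Under Assumption B.2 or B.3, let $T$ be any pipeline of size $M$ with $\mathbb E\|T\|^4<\infty$ and $v_T(P)>0$ almost surely. Let $\tilde P$ be a conditionally independent copy of $P$ given $\mathcal D_n$. Then*
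$$\mathbb E\big(\log v_T(\tilde P)-\log v_T(P)\big)^2\le\frac{4cM}{nD}.$$
*Conversely, fix $n,M\ge1$, $D\in(0,\infty)$ and $\epsilon>0$. There are a task distribution satisfying Assumption B.2 and such a pipeline, with effective dimension $D$, for which every estimator of $\log v_T(P)$ from $\mathcal D_n$ has mean squared error at least*
$$(1-\epsilon)\frac Mn\log\Big(1+\frac2D\Big).$$

For $c=1$ and $D\ge1$, the two bounds match within a factor of four as $\epsilon\to0$.

## 5 EXAMPLES

This section examines the constants, the scaling exponent and the pseudo-dataset strategy in models that can be solved by hand.

### 5.1 The constants and the role of log-concavity

Let $X\sim\mathcal N(0,I_d)$ and $\Theta=X+U$, with $U\sim\mathcal N(\beta,I_d)$ independent of $X$. Let $\beta\sim\mathcal N(0,\tau^2I_d)$. Assumption B.2 holds. For a standard Gaussian base, the population endpoint is $z+x+\beta$.

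Take $d=1$ and put $\rho_N=N\tau^2/(1+N\tau^2)$. For the normalized Hermite polynomial of degree $j$ in $\beta/\tau$, Mehler's formula gives $r_N=1-\rho_N^j$ and $V_N=\rho_N^j-\rho_N^{2j}$. Thus
$$\frac{r_n-r_N}{V_N}=\frac{1-(\rho_n/\rho_N)^j}{1-\rho_N^j}.$$
The case $j=1$ corresponds to the endpoint itself. There the ratio tends to $1-n/N$ as $\tau\to0$ and to $N/n-1$ as $\tau\to\infty$. For fixed $\tau$, it tends to $1$ as $j\to\infty$. The lower constant in (3) is therefore optimal, and the upper constant $N/n$ cannot be reduced below $\max(1,N/n-1)$.

Now let $\Pi$ be uniform on two mutually absolutely continuous simulators with different endpoint maps. Then $r_N$ is positive and decays exponentially, so $r_N/r_{2N}$ is unbounded. Since $V_{2N}\le r_{2N}$, the upper bound in (1) fails for every constant.

### 5.2 Smooth simulators with a known parameter prior

On $[0,1]^2$ take the joint density $1+g(x)\cos\pi\theta$, where
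$$g(x)=\sum_{k\ge1}g_k\sqrt2\cos\pi kx,\qquad g_k=ak^{-s-1/2}\xi_k,\qquad s>\tfrac12 .$$
The $\xi_k$ are independent with the log-concave density $\cos^2(\pi u/2)$ on $[-1,1]$. The constant $a>0$ is small enough that $|g|\le1/2$. Both marginals are uniform, and Assumption B.3 holds with $c=7$. Let $\nu=\mathcal N(0,1)\otimes\mathrm{Unif}[0,1]$.

We claim that $r_N\asymp N^{-2s/(2s+1)}$. In one dimension the population endpoint is the quantile transport. Its derivative with respect to $g(x)$ is at most $2/\pi$ in absolute value, and its average over $z$ is $1/2-2g(x)/\pi^2$. Hence $r_N$ is comparable to the Bayes error for $g$ in $L^2$.

For the upper bound, the sample mean of $2\sqrt2\cos(\pi\Theta)\cos(\pi kX)$ is unbiased for $g_k$ with variance at most $8/N$. Keep the terms $k\le N^{1/(2s+1)}$ and clip the estimate of $g$ to $[-1/2,1/2]$.

For the lower bound, the Fisher information for $g_k$ is at most $1$. The van Trees inequality (Gill & Levit, 1995), applied given the other coefficients, bounds its error below by $(N+\pi^2k^{2s+1}/a^2)^{-1}$. Summing over $k$ proves the claim.

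By Corollary 3, every rate-optimal pipeline here has $\alpha=s/(2s+1)<1/2$. Every pipeline with variance $O(1/N)$ has mean squared endpoint error bounded away from zero.

### 5.3 Plug-in and posterior pseudo-datasets

Use the Gaussian model of Section 5.1 with $\tau^2=1/n$ and $M=n$. Let $\bar U$ be the sample mean of the $U_i$. Take $T=\omega\|\bar U\|e$, where $\omega$ is a random sign and $e\in\mathcal E$ is a unit vector. Then
$$v_T(P_\beta)=\|\beta\|^2+d/n,\qquad \operatorname{Var}_{P_\beta}\|T\|^2\le4v_T(P_\beta)/n,$$
so $D\ge d/2$. A posterior draw therefore has mean squared log-error at most $8/d$.

As $d\to\infty$, we have $n\|\beta\|^2/d\to1$ and $n\|\bar U\|^2/d\to2$ in probability. Generating from the maximum likelihood estimate $\bar U$ misstates the variability by a factor tending to $3/2$. Generating from the posterior mean $\bar U/2$ misstates it by a factor tending to $3/4$. Both plug-in strategies fail even without extrapolation.

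## 6 CONCLUSION

Under the log-concave task distributions studied here, the endpoint variability of the optimal pipeline measures the gain from the last doubling of the simulation budget. Its sum over future doublings measures the remaining error. This gives the endpoint diagnostic a reference behaviour that is tied to accuracy and does not depend on an architecture. Posterior pseudo-datasets extend the measurement of variability beyond the available budget by a factor of the order of the effective dimension.

The results have limits. They are averages over tasks and give no guarantee at a single simulator. We do not show that any trained network is near-optimal, and Corollary 1 carries explicit suboptimality terms for that reason. Theorem 3 requires the task distribution and does not cover the original plug-in algorithm. We also do not know whether the dependence of $c$ on $p_+/p_-$ can be removed.

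## AI DISCLOSURE

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A SETUP AND NOTATION

### A.1 Conventions

Simulators carry the total variation topology, and $H(P,P')^2=\int(\sqrt p-\sqrt{p'})^2$. A random sequence is *log-concave* if all its finite-dimensional marginals are log-concave measures, possibly supported on affine subspaces.

Both $r_N(\cdot)^{1/2}$ and $V(\cdot)^{1/2}$ are seminorms bounded by the $L^2$ norm. Their squares add over the coordinates of an orthonormal basis of $\mathcal E$. For regular $F$, both $F$ and $\Gamma_F$ are bounded and continuous.

### A.2 Standard results

**Hoeffding (1948).** If $S$ is a symmetric square-integrable function of $N$ i.i.d. variables, then
$$\operatorname{Var}\mathbb E[S\mid W_1,\dots,W_n]\le\frac nN\operatorname{Var}S.\tag{6}$$
Indeed, conditioning multiplies the variance of the order-$j$ part of the Hoeffding decomposition by $\binom nj/\binom Nj\le n/N$.

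**Brascamp & Lieb (1976, Theorem 4.1).** For a probability density $e^{-U}$ on $\mathbb R^k$ with $U\in C^2$ and $\nabla^2U\succ0$, every bounded $C^1$ function satisfies
$$\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle.\tag{7}$$
A standard consequence concerns any probability measure proportional to $e^{\langle y,u\rangle-t\|u\|^2/2}\mu(du)$ with $\mu$ log-concave. For Lipschitz $f$ it satisfies
$$\operatorname{Var}f\le t^{-1}\mathbb E|\nabla f|^2,\tag{8}$$
where $|\nabla f|(u)=\limsup_{u'\to u}|f(u')-f(u)|/\|u'-u\|$.

**Filtering (Liptser & Shiryaev, 2001, Chapter 8).** Let $F$ and $\zeta\in\mathbb R^k$ be bounded, and let the Brownian motion $B$ be independent of $(F,\zeta,\mathcal G_0)$. Let $\mathcal G_t$ be generated by $\mathcal G_0$ and $(s\zeta+B_s)_{s\le t}$. Then $\mathbb E[F\mid\mathcal G_t]$ has stochastic differential $\langle\operatorname{Cov}(F,\zeta\mid\mathcal G_t),d\tilde B_t\rangle$ for a Brownian motion $\tilde B$. By the Itô isometry,
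$$\mathbb E\operatorname{Var}(F\mid\mathcal G_t)=\mathbb E\operatorname{Var}(F\mid\mathcal G_0)-\int_0^t\mathbb E\|\operatorname{Cov}(F,\zeta\mid\mathcal G_s)\|^2ds.\tag{9}$$

## B ASSUMPTIONS

**Assumption B.1 (Sampling).** All simulators have densities with respect to one $\sigma$-finite measure. Given $P\sim\Pi$, the simulations $W_1,W_2,\dots$ are i.i.d. with law $P$. The target is measurable, and $\mathbb E\|R(P)\|^2<\infty$.

**Assumption B.2 (Log-concave log-density).** There are a simulator $P_0$, functions $\phi_j$ with $\int e^{t\phi_j}dP_0<\infty$ for all real $t$, and a log-concave sequence $\beta$, such that
$$P^{(k)}\propto\exp\Big(\sum_{j\le k}\beta_j\phi_j\Big)P_0$$
converges to $P$ in total variation, in probability. Set $c=1$.

**Assumption B.3 (Log-concave mean parameter).** We have $P=P_\beta$, where $(P_u)_{u\in\mathcal C}$ is indexed by a closed convex set $\mathcal C\subset\ell^2$. For some $b,J>0$ the following hold.

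(i) There are functions $\psi_j$ with $\mathbb E_{P_u}\psi_j=u_j$ and $\mathbb E_{P_u}(\sum_ja_j\psi_j)^2\le b\|a\|^2$, for all $u\in\mathcal C$ and finitely supported $a$.

(ii) $4H(P_u,P_{u'})^2\le J\|u-u'\|^2$ for all $u,u'\in\mathcal C$.

(iii) The sequence $\beta\in\mathcal C$ is log-concave.

Set $c=1+2bJ$.

We now check the two families of Section 2.3.

For densities $p_-\le p\le p_+$ with respect to $P_0$, let $(\psi_j)$ be an orthonormal basis of $L^2(P_0)$ and let $u$ be the coefficient sequence of $p$. Then (i) holds with $b=p_+$. The bound $|\sqrt p-\sqrt{p'}|\le|p-p'|/(2\sqrt{p_-})$ gives (ii) with $J=1/p_-$.

For $X=g_0(\Theta)+g(\Theta)+\varepsilon$, with $\varepsilon$ independent of $\Theta\sim\pi$, let $(e_j)$ be an orthonormal basis of $L^2(\pi;\mathbb R^m)$. Let $u$ be the coefficient sequence of $g$, and put $\psi_j=\langle e_j(\Theta),X-g_0(\Theta)\rangle$. Then (i) holds with $b=s^2+\sigma^2$. The Fisher information bound on the noise density $f$ means that $\sqrt f\in W^{1,2}$ and $4\int\langle a,\nabla\sqrt f\rangle^2\le J\|a\|^2$. Hence $4\|\sqrt{f(\cdot-a)}-\sqrt f\|_2^2\le J\|a\|^2$, and integrating over $\pi$ gives (ii).

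## C PROOFS

### C.1 Proof of Theorem 1

By summing over coordinates, it suffices to treat a real target $F$. Write $\hat F_N=\mathbb E[F\mid\mathcal D_N]$.

*Step 1: the lower bound.* By exchangeability, $\hat F_N$ may be chosen symmetric. Martingale increments are orthogonal, and conditional expectation minimizes squared error. Therefore
$$r_n-r_N=\mathbb E(\hat F_N-\hat F_n)^2\ge\mathbb E\operatorname{Var}(\hat F_N\mid\mathcal D_n,P)\ge\Big(1-\frac nN\Big)V_N .$$
The last step is (6), applied given $P$.

*Step 2: operator form.* Define $K_NF=\mathbb E[\hat F_N\mid P]$ on $L^2(\Pi)$. Since $\langle F',K_NF\rangle=\mathbb E\hat F'_N\hat F_N$, these operators are self-adjoint and satisfy $0\preceq K_n\preceq K_N\preceq I$. Put
$$K=K_N,\qquad A=I-K,\qquad G=K_N-K_n .$$
Then $r_N=\langle F,AF\rangle$ and $r_n-r_N=\langle F,GF\rangle$. Also
$$V_N=\mathbb E\hat F_N^2-\|KF\|^2=\langle F,KAF\rangle .$$

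*Step 3: the upper bound.* The definition of $\Lambda=\Lambda(n,N)$ gives $G\preceq(\Lambda-1)A$. Positivity of $K_n$ gives $G\preceq K$. Split $F=KF+AF$, and apply the first bound to $KF$ and the second to $AF$:
$$\begin{aligned}\|G^{1/2}F\|&\le\|G^{1/2}KF\|+\|G^{1/2}AF\|\\&\le\sqrt{\Lambda-1}\,\langle F,K^2AF\rangle^{1/2}+\langle F,KA^2F\rangle^{1/2}\\&\le\sqrt\Lambda\,\langle F,(K^2A+KA^2)F\rangle^{1/2}.\end{aligned}$$
The last step is Cauchy–Schwarz in $\mathbb R^2$. Since $K^2A+KA^2=KA$, squaring gives $r_n-r_N\le\Lambda V_N$. We have not assumed that $G$ commutes with $K$.

The converse follows from $V_N(F)\le r_N(F)$. □

### C.2 Proof of Proposition 1

Put $\zeta=(\beta_1,\dots,\beta_k)$. Condition (i) and Jensen's inequality give $\|\zeta\|^2\le b$. Let $\mathcal G_{j,t}$ be generated by $\mathcal D_j$ and $(Y_s)_{s\le t}$. Define
$$e_j(t)=\mathbb E\operatorname{Var}(F\mid\mathcal G_{j,t}),\qquad q_j(t)=\mathbb E\|\operatorname{Cov}(F,\zeta\mid\mathcal G_{j,t})\|^2 .$$
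Both are bounded uniformly in $j$ and $t$. By (9), $e_j$ is absolutely continuous with $e_j'=-q_j$ almost everywhere.

*Step 1: the gain from one simulation.* Write $\mathcal G=\mathcal G_{j,t}$ and set
$$a=\operatorname{Cov}(F,\zeta\mid\mathcal G),\qquad U=\sum_{i\le k}a_i\psi_i(W_{j+1}),\qquad \delta=\mathbb E[F\mid\mathcal G,W_{j+1}]-\mathbb E[F\mid\mathcal G].$$
Given $\beta$ and $\mathcal G$, the new simulation has law $P_\beta$. Condition (i) therefore gives
$$\mathbb E[\delta U\mid\mathcal G]=\operatorname{Cov}(F,\langle a,\zeta\rangle\mid\mathcal G)=\|a\|^2,\qquad\mathbb E[U^2\mid\mathcal G]\le b\|a\|^2 .$$
By Cauchy–Schwarz, $\mathbb E[\delta^2\mid\mathcal G]\ge\|a\|^2/b$. Taking expectations,
$$e_j(t)-e_{j+1}(t)\ge q_j(t)/b.\tag{10}$$

*Step 2: interpolation.* Let $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$, so that $p_j'=p_{j-1}-p_j$ with $p_{-1}=0$. For $0\le s\le n$ put
$$E(s)=\sum_{j\ge0}p_j(n-s)\,e_j(s/b).$$
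The uniform bounds and $\sum_j|p_j'|\le2$ show that $E$ is absolutely continuous and can be differentiated term by term. For almost every $s$,
$$E'(s)=\sum_{j\ge0}p_j(n-s)\Big[e_j(s/b)-e_{j+1}(s/b)-\frac{q_j(s/b)}b\Big]\ge0$$
by (10). Consequently
$$\sum_{j\ge0}p_j(n)\,r_j(F)=E(0)\le E(n)\le\mathbb E\operatorname{Var}(F\mid Y_{n/b}).$$

*Step 3: a fixed number of simulations.* The sequence $r_j(F)$ is nonincreasing, and a Poisson variable with integer mean $n$ has median $n$. The left side is therefore at least $r_n(F)/2$. □

### C.3 Log-concave log-densities

Under Assumption B.2, we prove the first assertion of Proposition 2 together with
$$n\,r_n(F)\le(n+1)\,r_{n+1}(F)\qquad\text{for all }F\in L^2(\Pi),\ n\ge1.\tag{11}$$

*Step 1: the smooth finite-dimensional case.* Suppose that $P_\beta\propto e^{\langle\beta,\phi\rangle}P_0$, where $\beta\in\mathbb R^k$ has a smooth positive log-concave density. Suppose also that $I(\beta)=\operatorname{Cov}_{P_\beta}\phi\succ0$. Given any $\mathcal D_n$, the negative log-density of $\beta$ has Hessian at least $nI(\beta)$.

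For regular $F$, differentiation under the integral gives
$$\langle u,\nabla_\beta F\rangle=\operatorname{Cov}_{P_\beta}\Big(\langle\nabla\Psi,S\rangle,\ \sum_{i\le M}\langle u,\phi(W_i)\rangle\Big).$$
Hence $\langle u,\nabla F\rangle^2\le\Gamma_F\,\langle u,Iu\rangle$ for all $u$, which means $\langle\nabla F,I^{-1}\nabla F\rangle\le\Gamma_F$. By (7), for every value of $\mathcal D_n$,
$$\operatorname{Var}(F\mid\mathcal D_n)\le\tfrac1n\,\mathbb E[\Gamma_F\mid\mathcal D_n].\tag{12}$$
Averaging proves the first assertion of Proposition 2 in this case.

*Step 2: one more simulation.* Fix $\mathcal D_n$, and take all moments in this step conditionally on it. For bounded $F$, let
$$g(w)=\mathbb E[F\mid W_{n+1}=w]-\mathbb EF,\qquad s^2=\operatorname{Var}g(W_{n+1}).$$
The function $P\mapsto\mathbb E_Pg$ is regular with $M=1$. By (12) and the law of total variance,
$$s^2=\operatorname{Var}(\mathbb E_Pg)+\mathbb E\operatorname{Var}_Pg\ge(n+1)\operatorname{Var}(\mathbb E_Pg).$$
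Also $s^2=\operatorname{Cov}(F,\mathbb E_Pg)$. Cauchy–Schwarz now gives $s^2\le\operatorname{Var}(F)/(n+1)$. Averaging over $\mathcal D_n$ yields $r_n-r_{n+1}\le r_n/(n+1)$, which is (11) for bounded $F$.

*Step 3: limits.* Suppose that random simulators $P'$ converge to $P$ in total variation, in probability. Let $F$ be continuous with $|F|\le1$. For any estimator with values in $[-1,1]$, the mean squared errors under the two task distributions differ by at most
$$4n\,\mathbb E\,\mathrm{TV}(P',P)+4\,\mathbb E|F(P')-F(P)|\longrightarrow0 .$$
Thus $r_n(F)$ converges. So does $\mathbb E\Gamma_F$ when $F$ is regular. Both inequalities therefore pass to such limits.

For a given $P^{(k)}$, project the coefficients off the subspace of directions $u$ for which $\langle u,\phi\rangle$ is $P_0$-almost surely constant. This preserves the simulator and log-concavity, and makes $I(\beta)$ positive definite. If no direction remains, the simulator is deterministic and there is nothing to prove. Otherwise, adding a vanishing independent Gaussian exhibits $P^{(k)}$ as a limit of cases covered by Step 1.

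Now let $k\to\infty$. Finally, (11) extends to $L^2(\Pi)$ because bounded continuous functions are dense. □

### C.4 Completion of the proof of Proposition 2

*Step 1: the slope of a regular function.* Let $Q$ and $Q'$ be the laws of $M$ simulations and the seed under $P$ and $P'$. Hellinger affinity is multiplicative, so $H(Q,Q')\le\sqrt M\,H(P,P')$. For a bounded real statistic $U$ with $\mathbb E_QU=0$, Cauchy–Schwarz gives
$$|\mathbb E_{Q'}U|\le\sqrt M\,H(P,P')\big(\|U\|_{L^2(Q)}+\|U\|_{L^2(Q')}\big).$$
In particular, $\mathbb E_PS$ and $F$ are Lipschitz in $H$. Take $U=\langle\nabla\Psi(\mathbb E_PS),S-\mathbb E_PS\rangle$ and expand $\Psi$ to first order. As $P'\to P$,
$$|F(P')-F(P)|\le\big(\Gamma_F(P)^{1/2}+o(1)\big)\,2H(P,P').\tag{13}$$

*Step 2: Assumption B.3.* Let $\Pi_{\mathcal C}$ be the metric projection of $\ell^2$ onto $\mathcal C$, which is 1-Lipschitz. Define
$$f(u)=F(P_{\Pi_{\mathcal C}u}),\qquad\Gamma(u)=\Gamma_F(P_{\Pi_{\mathcal C}u}).$$
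Both are bounded and continuous. By (ii) and (13), $f$ is Lipschitz and $|\nabla f|^2\le J\Gamma$.

Let $\beta^{(k)}=(\beta_1,\dots,\beta_k,0,\dots)$. By (iii), its conditional law given $Y_t$ has the form required in (8). Proposition 1 then gives
$$r_n\big(f(\beta^{(k)})\big)\le2\,\mathbb E\operatorname{Var}\big(f(\beta^{(k)})\mid Y_{n/b}\big)\le\frac{2bJ}n\,\mathbb E\,\Gamma(\beta^{(k)}).$$
Since $\beta^{(k)}\to\beta$ in $\ell^2$, bounded convergence proves the first assertion with $c_0=2bJ$.

*Step 3: pipelines.* Under either assumption, let $S$ be one coordinate of $T$ clipped to $[-j,j]$, and let $\Psi$ be the identity. Clipping does not increase variance. Apply the first assertion, let $j\to\infty$, and sum over coordinates. This gives $r_n(\bar T)\le c_0(N/n)V(T)$. □

### C.5 Proof of Theorem 2

Under Assumption B.2, iterating (11) gives $\Lambda(n,N)\le N/n$.

For any target and any pipeline of size $N$, Proposition 2 and the seminorm property give
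$$\sqrt{r_n}\le\sqrt{\mathrm{Sys}(T)}+\sqrt{c_0(N/n)V(T)}.\tag{14}$$
Under Assumption B.3, apply this to the optimal pipeline, for which $\mathrm{Sys}+V=r_N$. Cauchy–Schwarz gives $r_n\le(1+c_0N/n)r_N$. Hence $\Lambda(n,N)\le cN/n$.

Theorem 1 now yields (3), and (1) is a special case. The infinite sequence of simulations determines $P$ almost surely, so $r_N\to0$ by martingale convergence. Summing (1) along $N,2N,4N,\dots$ proves (2). □

### C.6 Proofs of the corollaries

For any pipeline of size $N$, the seminorm property gives
$$\big|\sqrt{V(T)}-\sqrt{V_N}\big|\le\sqrt{\mathrm{Exc}(T)}.\tag{15}$$

*Proof of Corollary 1.* By (15),
$$\tfrac12V(T')-\mathrm{Exc}(T')\le V_{2N}\le2V(T')+2\,\mathrm{Exc}(T').$$
Combine this with (1) and the identity $\mathrm{Err}(T)-\mathrm{Err}(T')=r_N-r_{2N}+\mathrm{Exc}(T)-\mathrm{Exc}(T')$. □

*Proof of Corollary 2.* Write $U_N=V(T_N)$. Both $U_N$ and $V_N$ are at most $(1+o(1))r_N$. Hence (15) gives $|U_N-V_N|=o(r_N)$.

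Fix $\kappa>1$ and $\epsilon>0$ with $1+\epsilon<\kappa^{\min(\eta,\gamma)/2}$. Put $N_k=\lceil\kappa^kN\rceil$. For all large $N$ and every $k\ge1$, (3) gives
$$r_{N_{k-1}}\le(1+\epsilon)\,r_{N_k}+(c\kappa+\epsilon)\,U_{N_k}.$$
Polynomial decay ensures that $(1+\epsilon)^kr_{N_k}\to0$ as $k\to\infty$. Iterating,
$$\frac{r_N}{U_N}\le(c\kappa+\epsilon)\sum_{k\ge1}(1+\epsilon)^{k-1}\frac{U_{N_k}}{U_N}.$$
Each ratio in the sum tends to $\kappa^{-\gamma k}$. By Potter's bound it is at most $2\kappa^{-3\gamma k/4}$ for large $N$ (Bingham et al., 1987, §1.5). Dominated convergence, followed by $\epsilon\to0$, gives
$$\limsup_N\frac{r_N}{U_N}\le\frac{c\kappa}{\kappa^\gamma-1}.\tag{16}$$
If $\gamma>1$, letting $\kappa\to\infty$ contradicts $U_N\le(1+o(1))r_N$. If $\gamma=1$, the same limit gives the lower bound $1/c$ in (4). If $\gamma<1$, choose $\kappa^\gamma=1/(1-\gamma)$. The leftmost inequality in (4) follows from $-\log(1-\gamma)\le\gamma/(1-\gamma)$.

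By (16), $r_N=O(U_N)$, so $V_N\sim U_N$. The lower bound in (3) at consecutive sizes and Karamata's theorem now give
$$r_N\ge\sum_{M>N}\frac{V_M}M\sim\frac{U_N}\gamma .$$
This is the upper bound in (4). □

*Proof of Corollary 3.* For (a), let $NV(T_N)\le C$ and choose $n$ with $nr_n>4cC$. Then (14) gives $\mathrm{Sys}(T_N)\ge r_n/4$ for every $N$.

For (b), take $n=\lfloor\delta N\rfloor$, with $\delta>0$ small enough that $r_n\ge4\,\mathrm{Err}(T_N)$ for large $N$. Then (14) gives $V(T_N)\ge nr_n/(4cN)\gtrsim N^{-\gamma}$. The reverse bound follows from $V(T_N)\le\mathrm{Err}(T_N)$. □

### C.7 Proof of Theorem 3

*Upper bound.* Let $T_j$ be the projection of $T\,\mathbf 1\{\|T\|\le j\}$ onto the first $j$ basis vectors of $\mathcal E$. For $\delta>0$ take
$$S=(\|T_j\|^2,T_j),\qquad\Psi(a,y)=\log(\delta+a-\|y\|^2).$$
The closed convex hull of the range of $S$ lies in $\{a\ge\|y\|^2\}$. Thus $F=\log(\delta+v_{T_j})$ is regular, with
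$$\Gamma_F(P)=M\,\frac{\operatorname{Var}_P\|T_j-\bar T_j(P)\|^2}{(\delta+v_{T_j}(P))^2}.$$
Since $P$ and $\tilde P$ are conditionally i.i.d., Proposition 2 gives
$$\mathbb E\big(F(\tilde P)-F(P)\big)^2=2r_n(F)\le\frac{2c}n\,\mathbb E\,\Gamma_F .$$
For almost every $P$, we have $T_j\to T$ in $L^4$ under $P$. Moreover $\Gamma_F\le16M\delta^{-2}\mathbb E_P\|T\|^4$, which is integrable. By dominated convergence and (5), the right side has a limit of at most $4cM/(nD)$ as $j\to\infty$. Apply Fatou's lemma on the left, first as $j\to\infty$ and then as $\delta\to0$.

*Lower bound.* Use the Gaussian model of Section 5.1 with $d=1$. Let $\bar U$ be the mean of $M$ draws and put
$$T=\omega\exp(a\bar U/2)\,e,\qquad a^2=M\log(1+2/D),$$
with $\omega$ and $e$ as in Section 5.3. All moments of $T$ are finite and $\bar T=0$. The lognormal moment formulas give
$$\log v_T(P_\beta)=a\beta+\frac{a^2}{2M},\qquad\frac{\operatorname{Var}_{P_\beta}\|T\|^2}{v_T(P_\beta)^2}=\exp(a^2/M)-1=\frac2D .$$
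The effective dimension is therefore $D$. Given $\mathcal D_n$, the variance of $\beta$ is $(n+\tau^{-2})^{-1}$. Every estimator of $\log v_T(P)$ thus has mean squared error at least $a^2/(n+\tau^{-2})$. Taking $\tau$ large completes the proof. □
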